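# Distribution-free estimation of false discovery proportion under arbitrary unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false discovery proportion (FDP) of strongly dependent tests varies widely between experiments, so its realized value is of direct interest. Fan & Han (2017) approximated this value for normal data when the leading eigenvectors of the unknown covariance matrix can be estimated. We show that neither normality nor any covariance structure is needed. We consider $p$ ordinary $t$-tests based on $n$ observations, with sparse signals placed at random. The errors have an arbitrary unknown joint distribution, subject only to uniformly integrable marginal second moments. If $\log p=o(n)$, an explicit estimator gives an asymptotic upper bound on the realized FDP, simultaneously over all tail thresholds that yield polynomially many discoveries. The estimator is uniformly consistent under either a minimum effect size, or polynomial sparsity together with a lower bound on the smallest eigenvalue. A data-driven threshold then controls FDP and matches the oracle threshold. The sample size condition is sharp: for every constant $C$, consistent estimation is impossible with $C\log p$ observations, even for bounded errors. The main tool is a Stein identity for the extreme coordinates of a single realized sample mean, valid under any dependence.

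*Keywords:* Large-scale multiple testing, false discovery proportion, arbitrary dependence, heavy tails, Tweedie's formula

## 1. Introduction

Dependence affects large-scale testing in two ways. It can disturb control of the false discovery rate (FDR): the procedure of Benjamini & Hochberg (1995, B-H) is valid under positive regression dependence (Benjamini & Yekutieli, 2001), but can fail for correlated two-sided normal tests (Dobriban, 2026). It can also separate the FDP of the experiment at hand from its expectation. Efron (2007) therefore proposed to estimate the realized FDP.

Fan, Han & Gu (2012) did so for normal statistics with a known covariance matrix, by conditioning on principal factors. Fan & Han (2017) took up the case of an unknown matrix. They asked how accurately it must be estimated, and which dependence structures permit that accuracy. Their answers involve polynomial accuracy of the leading eigenvectors, obtained from eigengaps and banded, sparse or factor structure. Their error bound is also informative only when almost all discoveries are false; see Section 3.1.

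A second difficulty is that the null distributions are themselves unknown. Under independence or weak dependence, normal and $t$ calibration are accurate when $\log p=o(n^{1/3})$, and bootstrap calibration when $\log p=o(n^{1/2})$ (Fan, Hall & Yao, 2007; Liu & Shao, 2014). Beyond the first range, skewness can drive the FDR of the B-H procedure with $t$ calibration to one. Fan, Ke, Sun & Zhou (2019) allow heavy tails together with strong dependence, within an approximate factor model. Zheng, Li, Jiang & Yu (2026) avoid a parametric null, but need a positive fraction of signals and an approximate product form for the empirical distribution of split-sample statistics. Sun (2026) studies the realized FDP under correlated normal noise and lists the sparse regime as open.

The current paper removes both difficulties at once. The covariance estimate needs only entrywise consistency, every dependence structure is allowed, and the null distributions need not be calibrated. The required sample size is exactly $n/\log p\to\infty$.

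Our approach does not predict how many null statistics fall in the tail. That number is too sensitive to the unknown distribution. We predict only the rate at which their number decays across the threshold. Signals decay at a different rate, so the two populations can be separated. The main work is to prove that the predicted rate is correct for the realized data, at all thresholds simultaneously.

Several ingredients are classical. The link between effect sizes and logarithmic slopes is Tweedie's formula (Efron, 2011), or Stein's (1981) identity. Its use for estimating unobserved sums follows the method of Robbins studied by Zhang (2005). Approximating a nonsmooth functional by unbiasedly estimable ones follows Jin (2008) and Cai & Low (2011). Other sources are credited where they are used.

Section 2 describes the problem and the estimator, Section 3 states the results, and Sections 4 and 5 contain the proofs. Limits are taken as $p\to\infty$, and $n$ and all distributions may depend on $p$. We write $J=\lceil\log p\rceil$, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $[x]_a=\max\{-a,\min(x,a)\}$. "With high probability" means with probability tending to one.

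## 2. Approximation of FDP

We observe $X_l=\mu+\varepsilon_l\in\mathbb R^p$, $l=1,\dots,n$. The errors are independent and identically distributed vectors with mean zero and marginal variances $\sigma_i^2\in(0,\infty)$. We test $H_{0i}:\mu_i=0$, call $i$ a signal if $\mu_i\ne0$, and put $\mu_i^\star=\sqrt n\,\mu_i/\sigma_i$. Let
$$
S_i=\sum_{l=1}^nX_{li},\qquad D_i=\Big(\sum_{l=1}^nX_{li}^2\Big)^{1/2},\qquad Z_i=S_i/D_i ,
$$
with $0/0=0$. Student's statistic is $Z_i\{(n-1)/(n-Z_i^2)\}^{1/2}$, so thresholding $|Z_i|$ is the usual two-sided $t$-test.

The discoveries at threshold $z$ are $\mathcal R(z)=\{i:|Z_i|>z\}$. Let $R(z)$ be their number, $V(z)$ the number of true nulls among them, and $\mathrm{FDP}(z)=V(z)/R(z)$.

### 2.1 Level and slope of the null tail

This subsection is motivation only. Suppose that, given a common factor $f$, a statistic $Z$ is $N(\mu^\star+f,s)$. At thresholds of order $\sqrt{\log p}$, computing its null tail probability to relative error $o(1)$ requires $f$ to within $o(1/\sqrt{\log p})$ and $s$ to within $o(1/\log p)$. The logarithmic slope of the null density is $-(z-f)/s$. Computing it to relative error $o(1)$ requires $f$ only to within $o(\sqrt{\log p})$ and $s$ to within $o(1)$.

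The slope also identifies the effect. With the residual $U=Z-f$, Stein's identity gives
$$
E\{U\varphi(Z)-s\varphi'(Z)\}=\mu^\star E\varphi(Z).
$$
Thus the operator $\varphi\mapsto U\varphi-s\varphi'$ acts, on average, as multiplication by $\mu^\star$. We take a polynomial that equals one at zero and is small elsewhere, and apply that polynomial of the operator to a smoothed rejection indicator. The result counts the rejected nulls.

### 2.2 Matched residuals

In place of factors, we predict each coordinate from a bounded number of other coordinates. Let $\hat\Sigma$ be a symmetric matrix with unit diagonal, write $\langle a,a'\rangle=a^T\hat\Sigma a'$, and fix $\delta\in(0,1)$. Start from the unit vectors $a_i=e_i$, with every index active. Perform $t_\delta=\lceil6/\delta^2\rceil$ rounds of the following steps.

1. Give each active $i$ with $|\langle a_i,a_i-e_i\rangle|>\delta$ the direction $q_i=a_i-e_i$.
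2. Join two of the other active indices $i,j$ if $a_{ij}=a_{ji}=0$ and $|\langle a_i,a_j\rangle|>\delta$. Choose a maximal matching of this graph by a fixed rule. Give each matched pair the directions $q_i=a_j$ and $q_j=a_i$.
3. Permanently deactivate the indices that have no direction. For the others, simultaneously replace $a_i$ by $a_i-(\delta/5)\,\mathrm{sgn}\langle a_i,q_i\rangle\,q_i$.

This is a variant of matching pursuit (Mallat & Zhang, 1993). Call $j\ne i$ a *partner* of $i$ if $a_{ij}\neq0$. Put $M=2^{t_\delta}$ and $\|a\|_\Gamma^2=a^T\Gamma a$.

**Lemma 1.** *The matrix $(a_{ij})$ has unit diagonal and at most $M$ nonzero entries in each row and column, and $\|a_i\|_1\le M$. Let $\Gamma$ be any covariance matrix with $\|\hat\Sigma-\Gamma\|_{\max}\to0$. Then, for large $p$, all $i$, and all $\nu\in\mathbb R^p$ with $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le1/J$,*
$$
\|a_i\|_\Gamma^2\le\Gamma_{ii},\qquad|\langle a_i,a_i-e_i\rangle|\le\delta,\qquad\Big\|\sum_j\nu_ja_j\Big\|_\Gamma\le2\sqrt\delta. \tag{1}
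$$

The last inequality says that the residuals are weakly correlated within every large subset of coordinates.

### 2.3 The estimator

The tuning parameters are an integer $K$, numbers $\delta,s_0,h>0$, an even polynomial $F$, and a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[h,\infty)$. Put
$$
N=KJ,\qquad b=\lfloor n/(2N)\rfloor,\qquad\Lambda=K^{1/8}.
$$
Divide the last $Nb$ observations into $N$ blocks of size $b$. The remaining observations form the pilot sample. The statistics $Z_i$ use all $n$ observations.

1. From the pilot sample, compute entrywise median-of-means estimates of the mean and covariance, using $24J$ equal groups (see Lugosi & Mendelson, 2019). For the covariance, use the outer products of the differences $(X_{2l}-X_{2l-1})/\sqrt2$.
2. Divide every coordinate of the data by its estimated standard deviation. This leaves $Z_i$ unchanged. Let $\hat\mu$ and $\hat\Sigma$ be the estimates in these units. Call $i$ *evident* if $\sqrt{Kb}\,|\hat\mu_i|>10$.
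3. Compute the vectors $a_i$ from $\hat\Sigma$. With $\xi_k$ equal to $b^{-1/2}$ times the sum of block $k$, put
$$
s_i=a_i^T\hat\Sigma a_i,\qquad U_i=\frac{\sqrt K}{N}\sum_{k=1}^N[a_i^T\xi_k]_\Lambda,\qquad u_i=[\mathrm{sgn}(S_i)U_i]_{25}.
$$
4. Give each evident discovery the score $0$. Give any other discovery the score $F(u_i)$ if $s_i<s_0$, and otherwise the score
$$
\sum_{r\ge0}\frac{(-s_i)^r}{r!}\,F^{(r)}(u_i)\,\psi^{(r)}\Big(\frac{|S_i|-zD_i}{\sqrt{Kb}}\Big). \tag{2}
$$

The estimator $\widehat{\mathrm{FDP}}(z)$ is the average score over $\mathcal R(z)$. For fixed tuning parameters it takes $O(np^2)$ operations.

## 3. Main Result

### 3.1 Accuracy of the approximation

We use three conditions.

**(C1)** $n/\log p\to\infty$.

**(C2)** The variables $\varepsilon_{1i}^2/\sigma_i^2$ are uniformly integrable over $i$ and $p$.

**(C3)** The means $\mu_1,\dots,\mu_p$ are independent of each other and of the errors, and $\pi_p=\max_iP(\mu_i\ne0)\to0$.

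Condition (C2) holds if a standardized moment of any order above two is bounded. Condition (C3) includes the sparse two-groups model (Efron, Tibshirani, Storey & Tusher, 2001), and allows a different unknown effect distribution for each coordinate. No condition concerns the dependence among the coordinates of $\varepsilon_1$.

For an arbitrarily small $c>0$, consider the thresholds
$$
\mathcal A_c=\{z\ge c\sqrt J:\ R(z)\ge p^c\}.
$$
The first restriction says that the nominal P-value cutoff is at most a small negative power of $p$. The second corresponds to the lower bound on the number of discoveries in Fan & Han (2017). Let $\mathrm{FDP}_\gamma(z)$ be the proportion of discoveries with $|\mu_i^\star|<\gamma\sqrt{\log p}$.

**Theorem 1.** *Assume (C1)–(C3). For any $c,\gamma,\eta>0$ there are tuning parameters, depending only on these three numbers, such that with high probability*
$$
\mathrm{FDP}(z)-\eta\ \le\ \widehat{\mathrm{FDP}}(z)\ \le\ \mathrm{FDP}_\gamma(z)+\eta\qquad\text{for all }z\in\mathcal A_c .
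$$

Up to $\eta$, the estimator can therefore err only by counting very small effects as nulls. Either of the following conditions removes that error.

**(C4)** For some $\gamma_0>0$, every signal has $|\mu_i^\star|\ge\gamma_0\sqrt{\log p}$.

**(C5)** For some $\beta,\lambda>0$, $\pi_p\le p^{-\beta}$ and the smallest eigenvalue of the error correlation matrix is at least $\lambda$.

Condition (C4) leaves the dependence unrestricted. Condition (C5) leaves the effect sizes and the large eigenvalues unrestricted.

**Theorem 2.** *Assume (C1)–(C3) and either (C4) or (C5). For any $c,\eta>0$ there are tuning parameters, depending only on $c$, $\eta$ and the constants in that condition, such that*
$$
P\Big(\sup_{z\in\mathcal A_c}\big|\widehat{\mathrm{FDP}}(z)-\mathrm{FDP}(z)\big|>\eta\Big)\to0 .
$$

Letting $\eta$ decrease sufficiently slowly makes the supremum tend to zero in probability.

For comparison, Theorem 1 of Fan & Han (2017) assumes $R\gtrsim p^{1-\theta}$ and has an error term $p^{\theta-1/2}\|\mu^\star\|$, which they attribute to least squares. If all signals have $|\mu_i^\star|\ge1$ and this term vanishes, then there are $o(R)$ signals and FDP tends to one. Theorem 2 also covers the thresholds at which FDP passes from one to zero.

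In Theorem 1, (C3) serves only to show that few discoveries have a signal as a partner. For an arbitrary fixed $\mu$, the proof gives the same bounds with one more error term, at most a constant times the proportion of such discoveries.

### 3.2 Data-driven threshold

Fix a level $\alpha>2\eta$. Report the longest list $\mathcal R(z)$ with $z\in\mathcal A_c$ and $\widehat{\mathrm{FDP}}(z)\le\alpha-\eta$, or the empty list if there is none. Because Theorems 1 and 2 are simultaneous in $z$, they give the following at once.

**Corollary 1.** *In the setting of Theorem 1, the reported list has FDP at most $\alpha$ with high probability. In the setting of Theorem 2, with high probability it also contains every list $\mathcal R(z)$, $z\in\mathcal A_c$, whose true FDP is at most $\alpha-2\eta$.*

### 3.3 Required sample size

**Theorem 3.** *Let $C\ge1$, $n\to\infty$, $n\le C\log p$ and $z=\sqrt{n-1}$. For any estimator $\hat T$ and all large $p$, there is a model in which $|\varepsilon_{li}|\le4\sqrt C\sigma_i$, the ratios $\mu_i/\sigma_i$ are identically distributed, (C3) holds with $\pi_p\le2p^{-3/4}$, (C4) holds with $\gamma_0=1$, and*
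$$
P\big\{R(z)\ge p^{1/5},\ |\hat T-\mathrm{FDP}(z)|\ge1/2\big\}\ge1/12 .
$$

For $n=\lfloor C\log p\rfloor$, this event implies $z\in\mathcal A_{1/5}$. Hence (C1) cannot be replaced in Theorem 2 by $n\ge C\log p$, whatever the constant and whatever the estimator.

The theorems determine when the problem can be solved. They give no convergence rate. The constants in our proofs are far too large to guide tuning, and we make no claim about performance in small samples.

### 3.4 A Stein identity for the realized sample

In the units of Section 2.3, put
$$
\theta_i=\sqrt{Kb}\,\mu_i,\qquad x_i=x_i(z)=(S_i-zD_i)/\sqrt{Kb}.
$$
Thus $x_i>0$ exactly when $Z_i>z$. Call $i$ *clean* if it is not evident and none of its partners is a signal. Let $\mathcal I$ be any set of clean indices determined by $\mu$ and the pilot sample. For $B\ge1$, define the smoothed count
$$
W(z)=\sum_{i\in\mathcal I}\omega(x_i),\qquad\omega(x)=(1+e^{-Bx})^{-1}.
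$$

**Theorem 4.** *Assume (C1) and (C2), and let $\mu$ be arbitrary. Fix $c,\eta>0$ and $B\ge1$. Fix a bounded Lipschitz function $g$ on $\mathbb R^3$, and a smooth function $\varphi$ for which $(|\varphi|+|\varphi'|+|\varphi''|)/\omega$ is bounded. Let $K$ be sufficiently large and then $\delta$ sufficiently small, depending only on these choices. Then, with high probability, $|U_i-\theta_i|\le2|s_i|^{1/2}+\eta$ for all clean $i$, and for all $z\ge c\sqrt J$,*
$$
\Big|\sum_{i\in\mathcal I}g(U_i,\theta_i,s_i)\big\{(U_i-\theta_i)\varphi(x_i)-s_i\varphi'(x_i)\big\}\Big|\le\eta\{W(z)+p^c\}. \tag{3}
$$

The error in (3) is relative to the realized count. Under strong dependence that count can be smaller than its expectation by a power of $p$.

## 4. Related Lemmas

**Proof of Lemma 1.** The $i$th entry of $q_i$ is zero, and in each round each row is added to at most one other row. So the diagonal stays equal to one, while the largest row support, column support and $\ell_1$ norm at most double. Consequently all inner products used by the algorithm differ by $o(1)$ from their values under $\Gamma$.

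Inductively, $\|a_i\|_\Gamma^2\le\Gamma_{ii}\le1.1$ and $\|q_i\|_\Gamma^2\le4.4$. An update lowers $\|a_i\|^2_\Gamma$ by at least
$$
(2\delta/5)\{\delta-o(1)\}-4.4\,\delta^2/25\ge\delta^2/5 .
$$
Every index is therefore deactivated within $t_\delta$ rounds. This gives the first two inequalities in (1).

Let $G$ be the set deactivated in a given round. By maximality of the matching, each $i\in G$ has $|a_i^T\Gamma a_j|\le2\delta$ for all but at most $2M$ indices $j\in G$. Hence
$$
\Big\|\sum_{i\in G}\nu_ia_i\Big\|_\Gamma\le\sqrt{2\delta}\sum_{i\in G}|\nu_i|+\sqrt{2.2M/J}.
$$
Summing over the rounds completes the proof. ∎

From now on $\Gamma$ denotes the covariance matrix of a new error vector in the rescaled units, given the pilot sample. Note that $Kb\le n/(2J)$ and, under (C1), $Kb\sim n/(2J)$.

**Lemma 2.** *Under (C1) and (C2), the following hold with high probability, with deterministic $o(1)$ terms.*

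*(a) $\|\hat\Sigma-\Gamma\|_{\max}=o(1)$ and $\theta_i=\{1+o(1)\}\mu_i^\star/\sqrt{2\log p}$.*

*(b) Every evident index is a signal. Every other index has $|\theta_i|\le20$ and pilot sum of squares at least $n/4$.*

*(c) There is an absolute constant $C_1$ such that, for each fixed $c>0$, all non-evident $i$ and all $z\ge c\sqrt J$,*
$$
zD_i>C_1\sqrt{nJ}\quad\Longrightarrow\quad e^{x_i(z)}(1+D_i^2/n)\le p^{-2}. \tag{4}
$$

**Proof.** The standardized products of differences are uniformly integrable, and the group size diverges. So each group average is within $o(1)\sigma_i\sigma_j$ of its mean with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-3J}$. A union bound gives (a).

The same argument with Chebyshev's inequality gives $\sqrt{Kb}\,|\hat\mu_i-\mu_i|\le2\sqrt{24}+o(1)<10$. By (C2), $E\min(\varepsilon_{1i}^2/\sigma_i^2,y)\ge0.9$ for some fixed $y$. Hoeffding's inequality and (C1) then show that, for all $i$, the standardized pilot errors have sum of squares at least $0.4n$. Since $\mu_i=o(1)$ for non-evident $i$, (b) follows.

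For (c), condition on the pilot sample and on (a) and (b) for the block observations; for the pilot observations, argue in true standardized units, over all $i$ with $|\mu_i^\star|\le30\sqrt J$. Put $\tau=\sqrt{n/J}$. By Bernstein's inequality, the sum of the $X_{li}$ with $|X_{li}|\le\tau$ is $O(\sqrt{nJ})$, with an absolute constant, simultaneously over these $i$. The number of larger observations has mean $o(J)$ by (C2), so it is uniformly $o(J)$ by Chernoff's bound. The Cauchy–Schwarz inequality gives
$$
|S_i|\le C_0\sqrt{nJ}+o(\sqrt J)D_i
$$
for an absolute $C_0$. Put $y=zD_i/\sqrt{nJ}$. If $y>C_1=\max(4C_0,12)$, then $x_i\le-yJ/4$ and $D_i^2/n\le y^2/c^2$. This proves (4). ∎

The next lemma is the core of the paper. It is a leave-one-out bound in the spirit of Bousquet & Elisseeff (2002), with a failure probability small enough for a union bound over thresholds. The partition in its proof is related to the decompositions of Frieze & Kannan (1999), Eldan (2020) and Boedihardjo, Strohmer & Vershynin (2024).

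Let $\Xi_1,\dots,\Xi_N$ be independent copies of a random element $\Xi$, where $N\ge J\to\infty$. For $i$ in a finite set, let $v_i(\Xi)\in\mathbb R^3$, $d_i=\|v_i\|_1$ and $\rho_i(\Xi)\in\mathbb R$. Let $\Omega_i:\mathbb R^3\to(0,1]$ and $\Psi_i:\mathbb R^3\to\mathbb R$. Assume the following.

**(L1)** $|\Psi_i|\le\Omega_i$, and $\log\Omega_i$ is 1-Lipschitz for the $\ell_1$ norm. If $\|v-v'\|_1\le1$, then $|\Psi_i(v)-\Psi_i(v')|\le\Omega_i(v)\|v-v'\|_1$.

**(L2)** $d_i\le d_i'+d_i''$ for nonnegative functions of $\Xi$ with $E\exp(500d_i')\le C$ and $\max_iEd_i''\to0$.

**(L3)** $|\rho_i|\le e^{-d_i}$, and $E|\sum_i\nu_i\rho_i|\le\delta_0$ for every probability vector $\nu$ with $\max_i\nu_i\le1/J$.

A second subscript denotes evaluation at a block, as in $d_{ik}=d_i(\Xi_k)$. For $A\subset\{1,\dots,N\}$, put
$$
\omega_i^A=\Omega_i\Big(\sum_{l\notin A}v_{il}\Big),\qquad W^A=\sum_i\omega_i^A,\qquad w_i^A=\omega_i^A/W^A,
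$$
and omit $A$ when it is empty. Finally, put
$$
\Psi_i^{-k}=\Psi_i\Big(\sum_{l\ne k}v_{il}\Big),\qquad f_k=\sum_i\rho_{ik}\Psi_i^{-k}.
$$

**Lemma 3.** *Given $\eta,c,C>0$, there is $\delta_0>0$ such that, under (L1)–(L3) and for large $J$, the event*
$$
W\ge e^{cJ},\qquad\frac1N\sum_k\sum_iw_id_{ik}\le C,\qquad\frac1N\sum_k|f_k|>\eta W \tag{5}
$$
*has probability at most $J^{-3}$.*

**Proof.** Assume $\eta<1\le C$, and put $\eta'=\eta/40$ and $L=4C/\eta$. Let $m$ be the largest even integer not exceeding $\kappa\log J$. Choose $\kappa=\kappa(\eta,C)>0$ so small that $(8/\eta)^m$, $(2C)^m$ and $e^{Lm/\eta'}$ are at most $J^{0.01}$. By (L1),
$$
|\log\omega_i^A-\log\omega_i^{A'}|\le\sum_{k\in A\triangle A'}d_{ik},\qquad e^{-d_{ik}}|\Psi_i^{-k}|\le e^{-d_{ik}}\omega_i^{\{k\}}\le\omega_i. \tag{6}
$$

*Step 1: reduction to $m$ blocks.* Call block $k$ bad if $|f_k|>\eta W/2$ and $\sum_iw_id_{ik}\le L$. Since $|f_k|\le W$, at least $\eta N/4$ blocks are bad on (5). Let $\mathcal E$ be the event that $W\ge e^{cJ}$ and blocks $1,\dots,m$ are all bad. By exchangeability, (5) has probability at most $(8/\eta)^mP(\mathcal E)$.

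*Step 2: control of the normalization.* We claim that, outside an event of probability $J^{-4}$, some $A\subset\{1,\dots,m\}$ with $|A|>m/2$ satisfies
$$
W^A\le J^{0.02}W. \tag{7}
$$
For $k\in A$, put $r(A,k)=\sum_iw_i^Ad''_{ik}$. For distinct $k_1,\dots,k_{m/2}\le m$, put $A_0=\{1,\dots,m\}$ and $A_j=A_{j-1}\setminus\{k_j\}$. Consider
$$
\Pi=\sum_{k_1,\dots,k_{m/2}}\ \prod_{j=1}^{m/2}r(A_{j-1},k_j).
$$
Neither $w^{A_{j-1}}$ nor the first $j-1$ factors depend on $\Xi_{k_j}$. Integrating in reverse order gives $E\Pi\le(m\max_iEd_i'')^{m/2}$. If $\sum_{k\in A}r(A,k)>m$ for every $A$ with $|A|>m/2$, then $\Pi>m^{m/2}$. This has probability at most $(\max_iEd_i'')^{m/2}\le J^{-5}$.

For each fixed $A$, the weights $w^A$ are independent of the blocks in $A$. Jensen's and Markov's inequalities give
$$
P\Big(\sum_iw_i^A\sum_{k\in A}d'_{ik}>0.01\log J\Big)\le C^mJ^{-5}.
$$
Take a union bound over $A$. By (6) and Jensen's inequality, $\log(W^A/W)\le\sum_iw_i^A\sum_{k\in A}d_{ik}$. For some $A$ of the required size this is at most $m+0.01\log J$, which proves the claim.

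It now suffices to fix $A$ and show that $\mathcal E_A=\mathcal E\cap\{(7)\text{ holds}\}$ has probability at most $J^{-4}$. Condition on the blocks outside $A$, and put $\nu=w^A$. On $\mathcal E_A$, Jensen's inequality gives $W^A\ge e^{-Lm}W$. We may therefore assume that $\max_i\nu_i\le e^{-cJ/2}$.

On $\mathcal E_A$, the indices with $\sum_{k\in A}d_{ik}>Lm/\eta'$ have $w$-mass at most $\eta'$. By (6) and (7), every index set $G$ then satisfies
$$
w(G)\le\eta'+J^{0.03}\nu(G). \tag{8}
$$

*Step 3: a partition of the indices.* Regard $\phi_i=(\rho_i,e^{-d_i})$ as an element of $L^2\oplus L^2$, with respect to the law of $\Xi$. Let $\bar\phi_{\mathcal S}=(\bar\rho_{\mathcal S},\bar e_{\mathcal S})$ be its $\nu$-average over a set $\mathcal S$. Choose a partition into cells $\mathcal S$ that maximizes
$$
\sum_{\mathcal S}\nu(\mathcal S)\big\{\|\bar\phi_{\mathcal S}\|^2+J^{-1/2}\log\nu(\mathcal S)\big\}.
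$$
Comparison with the trivial partition shows that its entropy is at most $2\sqrt J$. Hence the cells with $\nu(\mathcal S)<e^{-cJ/4}$, which we call small, have total mass at most $8/(c\sqrt J)$.

Splitting off a subset $\mathcal S'\subset\mathcal S$ of relative mass $\pi$ cannot increase the objective. The binary entropy is at most $\pi\log(e/\pi)$, so
$$
\|\bar\phi_{\mathcal S'}-\bar\phi_{\mathcal S}\|^2\le J^{-1/2}\log(e/\pi).
$$
Apply this to the indices for which $\phi_i-\bar\phi_{\mathcal S}$ has inner product above $J^{-1/5}$ with a given unit vector. Their relative mass is at most $\exp(1-J^{1/10})$.

Define $\alpha_{\mathcal S}=\bar\rho_{\mathcal S}/\bar e_{\mathcal S}$, which takes values in $[-1,1]$. For $i\in\mathcal S$, define
$$
\beta_i=\rho_i-\alpha_{\mathcal S}e^{-d_i}=(\rho_i-\bar\rho_{\mathcal S})-\alpha_{\mathcal S}(e^{-d_i}-\bar e_{\mathcal S}).
$$
Then $|\beta_i|\le2e^{-d_i}$. For a function $Y(\Xi)$ with $|Y|\le2$, the number $E\beta_iY$ is the inner product of $\phi_i-\bar\phi_{\mathcal S}$ with $(Y,-\alpha_{\mathcal S}Y)$. Therefore
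$$
\nu\{i:|E\beta_iY|>3J^{-1/5}\}\le2\exp(1-J^{1/10}). \tag{9}
$$

*Step 4: the part common to a cell.* If $\mathcal S$ is not small, (L3) gives $E|\bar\rho_{\mathcal S}|\le\delta_0$. Also $E(-\log\bar e_{\mathcal S})\le C+1$, by Jensen's inequality and (L2). So $E|\alpha_{\mathcal S}|\le e^y\delta_0+(C+1)/y$ for every $y>0$, and this can be made arbitrarily small. Choose $\delta_0$ so that Chernoff's bound gives
$$
P\Big(\sum_{k\in A}|\alpha_{\mathcal S}(\Xi_k)|>\eta'|A|\Big)\le\big(e\,E|\alpha_{\mathcal S}|/\eta'\big)^{\eta'm/2}\le J^{-6}.
$$
Outside an event of probability $J^{-5}$, the non-small cells for which this happens have $\nu$-mass at most $1/J$. By (8), these cells and the small cells together have $w$-mass at most $2\eta'$ on $\mathcal E_A$. Writing $\mathcal S(i)$ for the cell of $i$, we get
$$
\frac1{|A|}\sum_{k\in A}\sum_iw_i|\alpha_{\mathcal S(i)}(\Xi_k)|\le3\eta'.
$$
The inner sum is thus at most $6\eta'$ for at least half of the $k\in A$. These blocks have $|f_k|>20\eta'W$, so (6) gives
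$$
\Big|\sum_i\beta_i(\Xi_k)\Psi_i^{-k}\Big|\ge14\eta'W. \tag{10}
$$
In particular, (10) holds for all $k$ in some set $H\subset A$ of size $q=50$.

*Step 5: the remaining part.* Fix $H$, at the cost of a factor $2^m$, and condition on all blocks outside $H$. Remove from the sum in (10) the indices with
$$
\sum_{l\in A\setminus H}d_{il}>Lm/\eta'\qquad\text{or}\qquad\max_{l\in H\setminus\{k\}}d_{il}>qL/\eta'.
$$
On $\mathcal E_A$ they have $w$-mass at most $2\eta'$, so the sum changes by at most $4\eta'W$.

Divide the $\ell_1$ ball of radius $qL/\eta'$ into finitely many pieces of diameter at most $\eta'/q$. In $\Psi_i^{-k}$, replace each $v_{il}$, $l\in H\setminus\{k\}$, by a fixed point of its piece. By (L1) and (6), this changes the sum by at most $2\eta'W$. The rounded value of $\Psi_i^{-k}$ is at most $\omega_i^A\exp(Lm/\eta'+q^2L/\eta')\le J^{0.02}\nu_iW^A$ in absolute value.

Expanding over the choices of pieces writes the resulting sum as $J^{0.02}W^A$ times a sum of a bounded number of expressions
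$$
T_k=\sum_i\nu_i\,c_{ik}\,\beta_i(\Xi_k)\prod_{l\in H\setminus\{k\}}I_{ikl}(\Xi_l).
$$
Here the numbers $c_{ik}\in[-1,1]$ and the indicator functions $I_{ikl}$ are fixed by the conditioning. The resulting sum has absolute value at least $8\eta'W$. By (7), for each $k\in H$ one of these expressions satisfies $|T_k|\ge J^{-0.05}$.

Fix one expression for each $k$. Let $i_k,j_k$, $k\in H$, be independent indices with distribution $\nu$. Expanding the product and using independence of the blocks,
$$
E\prod_{k\in H}T_k^2\le E_{(i_k,j_k)}\prod_{k\in H}|E\beta_{i_k}Y_k|,\qquad Y_k=\beta_{j_k}\prod_{l\in H\setminus\{k\}}I_{i_llk}I_{j_llk}.
$$
The function $Y_k$ is bounded by $2$ and does not depend on $i_k$. By (9), the right side is $O(J^{-q/5})$. Markov's inequality gives
$$
P\big(|T_k|\ge J^{-0.05}\text{ for all }k\in H\big)=O(J^{q/10-q/5})=O(J^{-5}).
$$
Thus $P(\mathcal E_A)\le J^{-5}+2^mO(J^{-5})\le J^{-4}$. ∎

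We also need a simple thinning bound. Suppose $I_1,I_2,\dots$ are independent indicators with means at most $\pi$. Then $E\exp(\sum_{j\le r}I_j)\le e^{2\pi r}$, so with probability at least $1-1/p$,
$$
\sum_{j\le r}I_j\le2\pi r+2\log p\qquad\text{for all }r\le p. \tag{11}
$$

## 5. Appendix

**Proof of Theorem 4.** Condition on a pilot sample satisfying Lemma 2(a) and (b). The blocks are then independent and identically distributed. All estimates below are uniform over such pilot samples.

*Step 1: block variables.* For a generic block and a clean $i$, let $\xi$ be the normalized block sum and $Q_i$ the block average of $X_{li}^2$. Put
$$
y_i=a_i^T\xi-\theta_i/\sqrt K,\qquad t_i=\xi_i-a_i^T\xi .
$$
Both are centered, because the partners of $i$ are nulls. By (1),
$$
\operatorname{var}(y_i)=s_i+o(1)\le1+o(1),\qquad\operatorname{var}(t_i)\le4+o(1),\qquad|\operatorname{cov}(y_i,t_i)|\le\delta+o(1).
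$$
They are normalized sums of $b\to\infty$ variables with uniformly integrable squares, and $Q_i\to1$ in probability.

Apply the Lindeberg–Feller theorem along subsequences on which the covariances converge. It shows that the expectation of a fixed bounded continuous function of $(y_i,t_i,Q_i,y_j,t_j,Q_j)$ is within $o(1)$ of its *normal value*, uniformly in clean $i,j$. The normal value is computed with $Q_i=Q_j=1$ and a normal vector having the same covariance. We use no other normal approximation.

Let $\chi(x)=\min\{1,(2-|x|)_+\}$ and define
$$
\rho_i=y_i\,\chi(y_i/\Lambda)\,\chi(t_i/\Lambda)\,\chi(Q_i/2).
$$
For large $K$, $\rho_i\ne0$ implies $|\rho_i|\le2\Lambda$, $|\xi_i|\le5\Lambda$ and $Q_i\le4$. Normal symmetry and tail bounds give
$$
E\rho_i=o(1),\qquad E\rho_i\xi_i=s_i+O(\delta+K^{-1}).
$$
They also show that the event $\{|y_i|\le\Lambda/2,\ |t_i|\le\Lambda,\ Q_i\le2\}$ fails with probability at most $1/K$. On this event, $[a_i^T\xi]_\Lambda=\rho_i+\theta_i/\sqrt K$. By Chernoff's bound, with high probability it fails in at most $8J$ blocks for every $i$.

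Write $\xi_{ik}$ for the value of $\xi_i$ in block $k$. The preceding bound and Hoeffding's inequality give, simultaneously in clean $i$,
$$
\frac{\sqrt K}N\sum_k\rho_{ik}=U_i-\theta_i+O(K^{-3/8}),\qquad\frac1N\sum_k\rho_{ik}\xi_{ik}=s_i+O(\delta+K^{-1/4}). \tag{12}
$$
The constants are absolute. Bernstein's inequality, with failure probability $2e^{-2J}$ for each $i$, bounds the absolute value of the first left side by $2|s_i|^{1/2}+O(K^{-3/8})$. This proves the first assertion.

*Step 2: deletion of one block.* Fix $z\in[c\sqrt J,2C_1\sqrt J]$. The pilot sum of squares is at least $n/4$. Hence $x_i$ is a Lipschitz function of $\sum_k\xi_{ik}$ and $\sum_kQ_{ik}$, with constants $K^{-1/2}$ and $2C_1/K$.

Let $x_i^{-k}$ and $U_i^{-k}$ be obtained by omitting block $k$ from the sums that define $x_i$ and $U_i$. If $\rho_{ik}\ne0$, then
$$
x_i^{-k}=x_i-\xi_{ik}/\sqrt K+O(1/K),\qquad U_i^{-k}=U_i+o(1).
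$$
Taylor's formula and (12) give
$$
\begin{aligned}
&\frac{\sqrt K}N\sum_k\rho_{ik}\,g(U_i^{-k},\theta_i,s_i)\,\varphi(x_i^{-k})\\
&\qquad=g(U_i,\theta_i,s_i)\{(U_i-\theta_i)\varphi(x_i)-s_i\varphi'(x_i)\}+O(\delta+K^{-1/8})\,\omega(x_i).
\end{aligned} \tag{13}
$$
The constant does not depend on $K$ or $\delta$. Take $K$ large and $\delta$ small enough that the remainder is at most $\eta\,\omega(x_i)/4$. From now on $K$ is fixed, and constants may depend on $K$ but not on $\delta$.

*Step 3: conditions of Lemma 3.* Take
$$
v_i=B(1+2C_1)\,\big(\xi_i,\ Q_i,\ [a_i^T\xi]_\Lambda\big).
$$
Regard $\Omega_i=\omega(x_i)$ and $\Psi_i=g(U_i,\theta_i,s_i)\varphi(x_i)$ as functions of $\sum_kv_{ik}$, replacing the second argument by its positive part. After dividing $\Psi_i$ and $\rho_i$ by constants, (L1) and $|\rho_i|\le e^{-d_i}$ hold.

For (L2), split the terms $\zeta_l=X_{li}/\sqrt b$ of a block according to whether $|\zeta_l|\le1$. The larger terms contribute at most $\sum_l\zeta_l^2I(|\zeta_l|>1)$ to each of $|\xi_i|$ and $Q_i$. This has expectation $o(1)$ by (C2). For $|\zeta|\le1$ and real $a$,
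$$
e^{a\zeta}\le1+a\zeta+e^{|a|}\zeta^2,\qquad e^{a\zeta^2}\le1+e^{|a|}\zeta^2.
$$
The sum of the smaller terms has bounded mean, and $EQ_i\le2$. So their contributions have uniformly bounded exponential moments of every fixed order. This proves (L2).

Chernoff's bound also gives, with high probability, $N^{-1}\sum_kd_{ik}\le C(1+D_i^2/n)$ for all $i$. By (4), the second inequality in (5) therefore holds, with a larger $C$, at every $z$ for which $W(z)\ge1$.

For (L3), let $\nu$ be a probability vector with entries at most $1/J$, and put
$$
c_{ij}=|\operatorname{cov}(y_i,t_i)|+|\operatorname{cov}(y_i,y_j)|+|\operatorname{cov}(y_i,t_j)|.
$$
Applying (1) with suitable signs gives $\sum_i\nu_ic_{ij}=O(\sqrt\delta)$ for each $j$.

The normal value of $E\rho_i\rho_j$ is a continuous function on a compact set of covariance matrices. It vanishes when $c_{ij}=0$, because $y_i$ is then independent of $(t_i,y_j,t_j)$ and $\rho_i$ is odd in $y_i$. So for every $\epsilon>0$ its absolute value is at most $\epsilon+C_\epsilon c_{ij}$, for some $C_\epsilon$. Consequently
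$$
E\Big(\sum_i\nu_i\rho_i\Big)^2\le\epsilon+O(C_\epsilon\sqrt\delta)+o(1).
$$
This gives (L3) for any prescribed $\delta_0$, if $\delta$ is small enough.

*Step 4: all thresholds.* Apply Lemma 3, with $c/3$ in place of $c$ and a sufficiently small tolerance, at $J^2$ equally spaced points of $[c\sqrt J,2C_1\sqrt J]$. The total failure probability is at most $1/J$. By (13), the left side of (3) is at most $\eta W(z)/2$ at every grid point with $W(z)\ge p^{c/2}$. At the other grid points it is $O(p^{c/2})$.

Moving $z$ to the nearest grid point changes $x_i$ by $O(1/J)$ if $D_i\le C_1\sqrt n/c$. This changes the $i$th terms of $W(z)$ and of the sum in (3) by $o(1)\omega(x_i)$. By (4), the other indices contribute $O(1/p)$ in total. If $z>2C_1\sqrt J$, then (4) applies to every index of $\mathcal I$. This proves (3). ∎

**Proof of Theorem 1.** Assume $\gamma,\eta<1$, and put $\epsilon=\eta/11$. Take $F(x)=(1-x^2/625)^d$, with $d$ so large that $F(\gamma/2)\le\epsilon$. Choose $s_0\in(0,1)$ with
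$$
3\sqrt{s_0}\max_{|x|\le25}|F'(x)|\le\epsilon .
$$
Put $B=52/s_0$ and $h=\epsilon/B$, and fix $\psi$. Let $\mathcal I$ be the clean indices with $s_i\ge s_0$.

We apply Theorem 4, conditionally on $\mu$, to finitely many pairs $(g,\varphi)$ determined by these choices. This fixes $K$ and $\delta$. We may assume that every clean $i$ has $|U_i-\theta_i|\le3$, and that $|U_i-\theta_i|\le3\sqrt{s_0}$ when $s_i<s_0$. In particular $|U_i|\le23$, so clipping at $25$ has no effect.

*Counts near the threshold.* Use (3) with $g=1/\max(s,s_0)$ and tolerance one. For a fixed test function with $0\le\varphi\le4\omega$, it gives
$$
\sum_{i\in\mathcal I}\varphi'(x_i)\le(13/s_0)\{W(z)+p^c\}. \tag{14}
$$
First take $\varphi=\omega$. Since $\omega'\ge B\omega/2$ on $(-\infty,0]$, the indices with $x_i\le0$ contribute at most $\{W(z)+p^c\}/2$ to $W(z)$. The others are discoveries. Hence
$$
W(z)\le2R(z)+p^c\qquad\text{for all }z\ge c\sqrt J. \tag{15}
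$$
Next take a smooth nondecreasing $\varphi$ that rises from $0$ at $-h$ to $1$ at $2h$, is constant outside that interval, and has $\varphi'\ge1/(3h)$ on $[0,h]$. For $z\in\mathcal A_c$, (14) and (15) give
$$
\#\{i\in\mathcal I:0<x_i<h\}\le3\epsilon R(z). \tag{16}
$$

*The polynomial identity.* Let $\mathcal D_i\varphi=U_i\varphi-s_i\varphi'$, with $U_i$ and $s_i$ treated as constants. If $i\in\mathcal I$ and $Z_i>z$, the score (2) equals $\{F(\mathcal D_i)\psi\}(x_i)$. This expression vanishes when $x_i\le0$.

The operator $F(\mathcal D_i)-F(\theta_i)$ is divisible by $\mathcal D_i-\theta_i$. So $\{F(\mathcal D_i)-F(\theta_i)\}\psi$ is a finite sum of terms
$$
g_r(U_i,\theta_i,s_i)\,(\mathcal D_i-\theta_i)\psi^{(r)}
$$
with fixed polynomials $g_r$. Their arguments lie in a fixed compact set, so Theorem 4 applies to each term. With (15) and a small enough tolerance, we obtain for $z\in\mathcal A_c$
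$$
\Big|\sum_{i\in\mathcal I}\{F(\mathcal D_i)\psi\}(x_i)-\sum_{i\in\mathcal I}F(\theta_i)\psi(x_i)\Big|\le\epsilon R(z).
$$
By (16), replacing $\psi(x_i)$ by $I(x_i>0)$ costs at most $3\epsilon R(z)$. The same argument applied to $-X$ handles $Z_i<-z$, because $F$ is even.

Thus, over the discoveries in $\mathcal I$, the total score is within $8\epsilon R(z)$ of the sum of $F(\theta_i)$. Each clean discovery with $s_i<s_0$ has a score within $\epsilon$ of $F(\theta_i)$.

*Discoveries with a signal as a partner.* The vectors $a_i$ depend only on the errors, since $\hat\Sigma$ is computed from differences. By Lemma 1, the indices can be colored with $M^2+1$ colors so that the $a_i$ of one color have disjoint supports.

Fix a color, and condition on the errors and on the means of that color. This determines the corresponding $Z_i$. By (C3), the events that these indices have a signal as a partner remain independent, each with probability at most $M\pi_p$. Order the indices by decreasing $|Z_i|$, apply (11), and sum over the colors. With high probability, the number of such discoveries is at most
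$$
2M\pi_pR(z)+2(M^2+1)\log p
$$
for all $z$. This is $o\{R(z)\}$ uniformly on $\mathcal A_c$, and all scores are bounded by a constant.

Combining the three parts, for all $z\in\mathcal A_c$,
$$
\Big|\widehat{\mathrm{FDP}}(z)-\frac1{R(z)}\sum_{i\in\mathcal R(z),\ i\text{ not evident}}F(\theta_i)\Big|\le10\epsilon .
$$
By Lemma 2, no null is evident and every summand lies in $[0,1]$. A summand equals one for a null, and is at most $\epsilon$ if $|\mu_i^\star|\ge\gamma\sqrt{\log p}$. The theorem follows. ∎

**Proof of Theorem 2.** Under (C4), $\mathrm{FDP}_{\gamma_0}=\mathrm{FDP}$, so Theorem 1 applies directly.

Assume (C5). A superscript $0$ denotes a quantity computed from the errors alone. For those data all indices are clean, and $s_i\ge\lambda/2$ because $a_{ii}=1$. Apply the derivation of (15) to them, for both signs, with $s_0=\lambda/2$ and with $c/2$ in place of $c$. The values of $K$ and $\delta$ used here serve only this argument.

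Let $z-J^{-1/2}\ge c\sqrt J/2$. By (4), an index with $Z_i^0>z-J^{-1/2}$ has $D_i^0\le2C_1\sqrt n/c$. It therefore has $x_i^0(z)\ge-3C_1/c$, and contributes at least a positive constant to $W^0(z)$. Hence, for a constant $C_2=C_2(c,\lambda)>1$,
$$
R^0(z-J^{-1/2})+p^c\le C_2\{R^0(z)+p^c\}. \tag{17}
$$

Choose $\gamma<c/10$ with $4\gamma\log C_2<\beta$. In true standardized units, a signal with $|\mu_i^\star|<\gamma\sqrt{\log p}$ has
$$
|S_i-S_i^0|\le\gamma\sqrt{nJ},\qquad|D_i-D_i^0|\le\gamma\sqrt J,\qquad D_i^0\ge\sqrt n/2 .
$$
If it is a discovery at $z$, then $z\le\sqrt n$, and these bounds give $|Z_i^0|>z-4\gamma\sqrt J$.

Condition on the errors, order the indices by decreasing $|Z_i^0|$, and apply (11) to the signal indicators. Iterating (17), the number of such discoveries is at most
$$
2p^{-\beta}C_2^{4\gamma J+1}\{R^0(z)+p^c\}+2\log p. \tag{18}
$$
The same application of (11) gives $R^0(z)-V(z)\le2\pi_pR^0(z)+2\log p$. Thus $R^0(z)\le2R(z)$ on $\mathcal A_c$, and (18) is $o\{R(z)\}$ uniformly there. So $\sup_{z\in\mathcal A_c}\{\mathrm{FDP}_\gamma(z)-\mathrm{FDP}(z)\}\to0$ in probability. Theorem 1 completes the proof. ∎

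**Proof of Theorem 3.** We use rare compensating observations, as in Bahadur & Savage (1956), and let groups of coordinates share them. Put
$$
\epsilon=\frac1{8C},\qquad\sigma=\frac\epsilon p,\qquad q=(1-\epsilon)^n,\qquad L=\lfloor1/q\rfloor,\qquad\pi=p^{-3/4}.
$$
Then $1\le L\le e^{2\epsilon n}\le p^{1/4}$.

Let $G_l$ be random signs and $\zeta_{lj}$ Bernoulli$(\epsilon)$ variables, all independent. A coordinate of type $0$ has error $\sigma G_l$. A coordinate of type $j\ge1$ has error $\sigma G_l+\epsilon-\zeta_{lj}$. All errors are centered and bounded by $4\sqrt C$ standard deviations. Consider two mixtures of models.

* In mixture A there are no signals. Each coordinate independently receives each of the types $1,\dots,L$ with probability $\pi$, and otherwise type $0$.
* In mixture B the types $1,\dots,L-1$ are assigned in the same way. Independently, $\mu_i/\sigma_i$ equals $\epsilon/\sigma$ with probability $\pi'=\pi/\{1-(L-1)\pi\}\le2\pi$, and is zero otherwise.

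Every fixed assignment of types gives a model with the stated properties. In B, the probability that some signal has nonzero type is at most $pL\pi\pi'\to0$. We may therefore suppress such signals, at a cost of $o(1)$ in total variation.

Call type $j$ silent if $\zeta_{1j}=\dots=\zeta_{nj}=0$. Let $E_A$ be the event that exactly one type is silent in A, and $E_B$ the event that none is silent in B. Their probabilities are $Lq(1-q)^{L-1}$ and $(1-q)^{L-1}$. Both are at least $1/(2e)$.

The data have the same conditional distribution given $E_A$ as given $E_B$. In both cases, a coordinate equals the vector $(\epsilon+\sigma G_l)_{l\le n}$ with probability $\pi$. It follows each of $L-1$ non-silent types with probability $\pi$, and otherwise equals $(\sigma G_l)_{l\le n}$.

Coordinates of the first kind have $Z_i^2\ge n(1-4/p)>n-1$. With high probability there are at least $p^{1/5}$ of them. All other coordinates contain entries of both signs, except with probability at most $2^{1-n}+L\epsilon^n/(1-q)\to0$. They then have $Z_i^2\le n-1$.

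So with high probability the discoveries are exactly the coordinates of the first kind. Their FDP is one in A and zero in B. One of the events $\{\hat T\le1/2\}$ and $\{\hat T\ge1/2\}$ has conditional probability at least $1/2$. In one mixture, the event in the theorem therefore has probability at least $1/(4e)-o(1)>1/12$. The same then holds for some fixed assignment of types. ∎
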